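# THE PRICE OF FREQUENTIST MATCHING UNDER TUNING PRIORS

Claude

*Autonomous unpublished manuscript*

We determine how small a credible ball can be if its frequentist coverage is to converge to its credibility level at every point of a Sobolev space of order $q$. In the Gaussian sequence model, let the prior be log-concave and selected from the data in an arbitrary way. If its $\ell_2$-balls match at all levels, then their radius is at least of order $n^{-(4q-1)/(8q+2)}$ in probability, for every truth outside a meagre set. This order is attained, so matching costs exactly a quarter of a derivative. The same lower bound holds in exponential family regression with $q>1/2$ and Gaussian process priors, under a coercivity assumption and a boundedness assumption on the posterior. We also study balls centered at the posterior mean in the norms with weights $i^{-2t}$, $0\le t<1/2$. For non-random Gaussian priors we find the optimal order of a matching radius, which is never the minimax rate. For data-driven log-concave priors, matching at all levels with the minimax radius is impossible when $t<1/4$ and possible when $t>1/4$.

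*AMS 2000 subject classifications:* Primary 62G15; secondary 62C10, 62G08.

*Keywords and phrases:* Bernstein-von Mises phenomenon, credible ball, empirical Bayes, log-concave prior, loss estimation, tuning prior.

## 1. Introduction.

A credible set is *frequentist-matching* if its coverage probability converges to its posterior mass. Cox [9] and Freedman [11] showed that $\ell_2$-balls under natural Gaussian priors lack this property. Shang and Cheng [21] responded by letting the prior depend on the sample size through a tuning parameter. Depending on that parameter, their $\ell_2$-ball either covers each truth with probability tending to one or misses some truths altogether. Following [8], they recovered matching in a weak norm with weights $i^{-1}(\log 2i)^{-\tau}$, $\tau>1$, and they attributed its failure in $\ell_2$ to the strength of the topology. They also proposed selecting the prior from the data, through an estimated regularity or generalized cross validation (GCV). This leaves open whether another prior, a better selection rule or an intermediate norm could give matching together with an optimal radius.

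We first consider non-random Gaussian priors with arbitrary mean and covariance. We use the weights $i^{-2t}$, $0\le t<1/2$, which interpolate between the two topologies of [21]. The phase transition of [21] turns out to be universal: below an explicit radius, coverage that never degenerates must tend to one everywhere. We find the optimal order of the radius for matching at one level, and the optimal order for matching at two levels. Both exceed the minimax rate by a power of $n$. Hence, for these priors, the weak norm of [21] cannot be strengthened by any power of $i$ without giving up matching or the minimax rate.

Our main result allows any log-concave prior, chosen from the data by any rule. When $t<1/4$, this freedom does not improve the rate. In $\ell_2$, the best radius of a ball that matches at all levels is $n^{-(4q-1)/(8q+2)}$, which is the minimax rate with $q$ replaced by $q-1/4$. The reason is that a log-concave prior puts the posterior near a thin spherical shell. Matching would force the truth into that shell, and we show that no statistic can locate its own loss so precisely. The argument extends to exponential family regression. When $t>1/4$ the obstruction disappears, and we give a selection rule that achieves matching at the minimax rate.

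Earlier analyses of exact coverage in $\ell_2$ treat Gaussian priors with diagonal covariance [11, 14, 16, 17]. Among these, Theorem 4.2 of Knapik, van der Vaart and van Zanten [16] is closest to our Theorem 2.1; it concerns rescaled priors with polynomially decaying variances. For data-driven priors, conservative coverage has been obtained after inflating the radius [1, 22], and exact coverage has been obtained for sets built from weak norms [18]. The lower bounds for general confidence balls [6, 15, 19] give the larger of the estimation rate and the testing rate, so they do not exceed the minimax rate of the model. We know of no earlier lower bound for the radius of a matching ball that does.

Several of our tools are borrowed. Random sign perturbations go back to Ingster [13]. The connection between confidence balls and loss estimation is discussed in [15, 19], and Cai and Guo [5] prove lower bounds for loss estimation in sparse regression. Category arguments for confidence sets appear in [12]. The nearly flat finite-dimensional priors that attain our two-level bounds are familiar from [3, 14], and our selection rule uses unbiased risk estimation, as does [2].

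Section 2 treats the sequence model, first with non-random and then with data-driven priors. Section 3 treats regression. The proofs follow the references.

## 2. Gaussian Sequence Model.

We observe
$$Y_i=\theta_i+n^{-1/2}\epsilon_i,\qquad i=1,2,\ldots,$$
with independent standard normal errors. The truth $\theta_0$ lies in the Hilbert space $\ell_2(q)$, $q>0$, with norm $|\theta|_q^2=\sum i^{2q}\theta_i^2$. For $0\le t<1/2$, put
$$d_i=i^{-2t},\qquad \|\theta\|_t^2=\sum_i d_i\theta_i^2 .$$
Let $\hat\theta$ be the posterior mean and let
$$C_n(\alpha)=\{\theta:\|\theta-\hat\theta\|_t\le r_n(\alpha)\},\qquad 0<\alpha<1,$$
where $r_n(\alpha)$ is the smallest radius giving posterior mass at least $1-\alpha$. The balls *match at level* $\alpha$ if
$$P_{\theta_0}(\theta_0\in C_n(\alpha))\to1-\alpha\quad\text{for every }\theta_0\in\ell_2(q).\tag{2.1}$$
As in [21], no uniformity in $\theta_0$ is required.

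Our rates have the form
$$\varrho_n(a)=(K^{1-2t}/n)^{1/2},\qquad K=n^{1/(2q+a)} .$$
The minimax rate of estimation is $\varrho_n(1)=n^{-(q+t)/(2q+1)}$. Each $a<1$ gives a radius that is larger by a power of $n$. The results of this section are summarized below. Every entry smaller than one is a lower bound that is attained, and the last entry says that the minimax rate is attained.

| Priors | Matching required at | Index $a$ |
|---|---|---|
| Non-random Gaussian | one given level | $t+1/2$ |
| Non-random Gaussian | two levels, or all levels | $\max(1/2,2t)$, with a logarithmic correction at $t=1/4$ |
| Data-driven log-concave, $t<1/4$ | all levels | $1/2$ |
| Data-driven log-concave, $t>1/4$ | all levels | $1$ |

Two of our constructions use Prior **P1** of [21] with a mean $\mu$ added:
$$\theta_i\overset{ind}{\sim}N\big(\mu_i,(n\lambda i^{2p})^{-1}\big),\qquad \lambda=K^{-2p},\quad p>q+1/2 .\tag{2.2}$$
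The posterior of $\theta_i$ is $N(\mu_i+w_i(Y_i-\mu_i),\,w_i/n)$, where $w_i=1-u_i$, $u_i=u(i/K)$ and $u(y)=y^{2p}/(1+y^{2p})$.

### 2.1. Non-random Tuning.

Here the priors $\Pi_n$ form any non-random sequence of Gaussian measures on $\ell_2$. They need not be centered, diagonal or non-degenerate. The radii $r_n(\alpha)$ are then non-random.

**Theorem 2.1.** *Let $q>0$, $0\le t<1/2$ and $0<\alpha<1$.*

*(1). Suppose that $\liminf_nP_{\theta_0}(\theta_0\in C_n(\alpha))>0$ for every $\theta_0\in\ell_2(q)$. Along any subsequence on which $r_n(\alpha)=o(\varrho_n(t+1/2))$, the coverage tends to one for every $\theta_0\in\ell_2(q)$. In particular, matching at level $\alpha$ implies $r_n(\alpha)\gtrsim\varrho_n(t+1/2)$.*

*(2). Some sequence of Gaussian priors matches at level $\alpha$ and has $r_n(\alpha)\asymp\varrho_n(t+1/2)$.*

Part (1) shows that the conservative coverage in Theorems 2.1 and 2.3 of [21] is not caused by the form of their priors. Any Gaussian prior with a radius of minimax order is either conservative everywhere or has coverage tending to zero, at some truth, along a subsequence.

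When $t>0$, the prior in Part (2) depends on $\alpha$. Serving a second level has a further cost. Define
$$s(K)=\Big(\sum_{i\le K}d_i^2\Big)^{1/2},\qquad K_n=\min\{K\in\mathbb N:K^{2q+2t}s(K)\ge n\},\qquad \varrho_n^*=(K_n^{1-2t}/n)^{1/2}.$$
If $t\ne1/4$, then $\varrho_n^*\asymp\varrho_n(\max(1/2,2t))$. If $t=1/4$, then $K_n\asymp(n/\sqrt{\log n})^{2/(4q+1)}$.

**Theorem 2.2.** *Let $q>0$ and $0\le t<1/2$.*

*(1). If a sequence of Gaussian priors matches at two distinct levels, then $r_n(\alpha)\gtrsim\varrho_n^*$ for every $\alpha$.*

*(2). The prior with $\theta_i\overset{iid}\sim N(0,1)$ for $i\le K_n$ and $\theta_i=0$ for $i>K_n$ matches at all levels and has $r_n(\alpha)\asymp\varrho_n^*$.*

**Remark 2.1.** The proof of Part (2) also works at $t=1/2$, where it gives a radius $O((\log n/n)^{1/2})$. Matching therefore does not require the logarithmic factor in the weights of [21].

### 2.2. Data-driven Tuning.

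A prior on $\ell_2$ is *log-concave* if its finite-dimensional marginals are log-concave, possibly on affine subspaces. Examples are Gaussian priors, products of Laplace or uniform laws, and their restrictions to convex sets.

We now let $\Pi_n$ be a log-concave prior that may depend on the data, although not on $\alpha$. Its posterior is
$$\nu(d\theta)\propto\exp\Big\{n\sum_i(\theta_iY_i-\theta_i^2/2)\Big\}\Pi_n(d\theta).\tag{2.3}$$
We assume only that this formula is meaningful: the series converges $\Pi_n$-almost surely, the normalizing constant is finite, and the center and radii are measurable. This covers priors tuned by GCV, by marginal likelihood, or by the estimated regularity of [21, Section S.3].

Matching at a single level is now a weak requirement, since a rule could spoil a conservative ball on an event of probability $\alpha$. We therefore consider two levels $\alpha<\alpha'$. The limiting probability of a small radius is
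$$\Psi(\theta_0)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}P_{\theta_0}\big(r_n(\alpha)\le\delta\varrho_n(1/2)\big).\tag{2.4}$$
The proof shows that it does not depend on $\alpha$. Recall that a meagre set is a countable union of nowhere dense sets, and that its complement in $\ell_2(q)$ is dense.

**Theorem 2.3.** *Let $q>0$ and $0\le t<1/4$, and let the priors be log-concave and data-driven. If $t=0$, the center $\hat\theta$ may be replaced by any statistic with values in $\ell_2$.*

*(1). If $r_n(\alpha)=o_{P_{\theta_0}}(\varrho_n(1/2))$ for a dense set of $\theta_0\in\ell_2(q)$, then for every $\theta_0$ outside a meagre set,*
$$\liminf_{n\to\infty}P_{\theta_0}\big(\theta_0\in C_n(\alpha)\setminus C_n(\alpha')\big)=0 .$$

*(2). If the balls match at levels $\alpha$ and $\alpha'$, then $\Psi\le1-(\alpha'-\alpha)$ outside a meagre set. If they match at all levels, then $\Psi=0$ outside a meagre set; that is,*
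$$\varrho_n(1/2)=O_{P_{\theta_0}}(r_n(\alpha)).$$
*Both exceptional sets in this part are empty if the convergence in (2.1) is uniform on bounded subsets of $\ell_2(q)$.*

The bound is attained by Theorem 2.2. For $t=0$ and $q=1$, it replaces $n^{-1/3}$ by $n^{-3/10}$. For $t=0$ and $q\le1/4$, it shows that matching balls cannot shrink to zero at every truth. Part (1) describes what happens at the minimax radius: at a generic truth, the 1% and 99% credible balls have asymptotically equal coverage along a subsequence.

The situation changes when $t>1/4$. In (2.2), take $\mu_i=i^{-q-1/2}$ and define
$$U_n(K)=\sum_id_i\Big[u_i^2\{n(Y_i-\mu_i)^2-1\}-u_iw_i\Big].$$
Then $U_n(K)/n$ is an unbiased estimate of the risk of $\hat\theta$ minus the posterior spread. Put
$$I_1=\int_0^\infty y^{-2q-2t-1}u(y)^2dy,\qquad I_2=\int_0^\infty y^{-2t}u(y)(1-u(y))dy,\qquad K^*=(nI_1/I_2)^{1/(2q+1)} .$$
Let $\hat K$ be the smallest zero of $U_n$ in $[K^*/2,2K^*]$, or $K^*$ if there is none.

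**Theorem 2.4.** *Let $q>0$ and $1/4<t<1/2$. The prior (2.2) with $\mu_i=i^{-q-1/2}$ and $\lambda=\hat K^{-2p}$ matches at all levels, and $r_n(\alpha)\asymp n^{-(q+t)/(2q+1)}$.*

The rule uses $q$, so we make no claim of adaptation. Its purpose is calibration, which by Theorem 2.1 no non-random Gaussian prior achieves at this radius. The transition at $t=1/4$ is discontinuous. For $q=1$, the optimal exponent of $1/n$ tends to $2/5$ as $t\uparrow1/4$, while the exponent in Theorem 2.4 tends to $5/12$ as $t\downarrow1/4$.

**Remark 2.2.** We do not settle the case $t=1/4$ for data-driven priors. Our lower bounds also make no claim about hierarchical mixtures that are not log-concave.

## 3. Nonparametric Regression Model.

Let $(X_i,Y_i)$, $i\le n$, be independent and identically distributed. The covariate has a density $\pi$ on $[0,1]$ that is bounded away from zero and infinity. Given $X=x$, the response has density
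$$p_f(y\mid x)=\exp\{yf(x)-G(f(x))\}$$
with respect to a fixed measure, where $G$ is finite on $\mathbb R$ and $G''>0$. Gaussian, logistic and Poisson regression are included. The truth $f_0$ lies in $H^q[0,1]$, $q>1/2$, and $\|\cdot\|$ denotes the norm of $L^2(\pi)$.

The prior $\Pi_n$ is a Gaussian measure on $C[0,1]$ with reproducing kernel Hilbert space $\mathbb H_n$. It may depend on the data, but not on $f_0$ or $\alpha$. Credible balls are taken in $\|\cdot\|$ around any statistic in $L^2(\pi)$, and matching means (2.1) for every $f_0\in H^q[0,1]$. We impose the following assumptions under each $f_0$.

**Assumption A1.** For some $c>0$, with probability tending to one,
$$\|g\|_{\mathbb H_n}^2+\sum_{i\le n}g(X_i)^2\ge cn\|g\|^2\quad\text{for all }g\in\mathbb H_n .$$

**Assumption A2.** Either $\inf G''>0$, or for some $A<\infty$ the posterior mass of $\{\|f\|_\infty\le A\}$ tends to one in probability.

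Assumption A2 is automatic in Gaussian regression. In general it is weaker than the supremum norm consistency assumed in [21, Assumption A3].

**Example 3.1.** (Smoothing spline priors) Take the prior (3.6) of [21] with integer order $m\ge1$, built on the eigensystem of a fixed weight bounded away from zero and infinity. In Gaussian regression their weight is $\pi$. For all $\lambda\ge0$ simultaneously,
$$\|g\|_{\mathbb H_n}^2\gtrsim\int g^2+\int(g^{(m)})^2\gtrsim\int(g')^2 .$$
Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal cells. By the Chernoff bound, with probability tending to one every cell $I$ contains at least $c\sqrt n$ design points. For $x,X_i\in I$ we have $g(x)^2\le2g(X_i)^2+2|I|\int_I(g')^2$. Averaging over these $X_i$ and integrating in $x$ gives
$$n\int_Ig^2\lesssim\sum_{X_i\in I}g(X_i)^2+\int_I(g')^2 .$$
Hence Assumption A1 holds for every data-driven $\lambda$, including the GCV rule of [21].

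**Theorem 3.1.** *Let $q>1/2$, and suppose that Assumptions A1 and A2 hold under every $f_0\in H^q[0,1]$. Then both parts of Theorem 2.3 hold with $\ell_2(q)$ replaced by $H^q[0,1]$ and with $\varrho_n(1/2)=n^{-(4q-1)/(8q+2)}$.*

In particular, in Gaussian regression no choice of $\lambda$ in Example 3.1 gives $L^2(\pi)$-balls of minimax radius that match at two levels. The next result shows that the rate in Theorem 3.1 is sharp for the Gaussian family. We do not prove sharpness for the other families.

**Proposition 3.2.** *In Gaussian regression with unit error variance and $q>1/2$, there are non-random Gaussian priors that satisfy Assumptions A1 and A2, match at all levels, and have $r_n(\alpha)\asymp n^{-(4q-1)/(8q+2)}$ with probability tending to one.*

## REFERENCES

[1] Belitser, E. (2017). On coverage and local radial rates of credible sets. *Annals of Statistics*, 45, 1124–1151.

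[2] Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Annals of Statistics*, 26, 1826–1856.

[3] Bontemps, D. (2011). Bernstein-von Mises theorems for Gaussian regression with increasing number of regressors. *Annals of Statistics*, 39, 2557–2584.

[4] Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22, 366–389.

[5] Cai, T. T. and Guo, Z. (2018). Accuracy assessment for high-dimensional linear regression. *Annals of Statistics*, 46, 1807–1836.

[6] Cai, T. T. and Low, M. G. (2006). Adaptive confidence balls. *Annals of Statistics*, 34, 202–228.

[7] Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 233–248.

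[8] Castillo, I. and Nickl, R. (2013). Nonparametric Bernstein-von Mises theorems in Gaussian white noise. *Annals of Statistics*, 41, 1999–2028.

[9] Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Annals of Statistics*, 21, 903–923.

[10] Feyel, D. and Üstünel, A. S. (2000). The notion of convexity and concavity on Wiener space. *Journal of Functional Analysis*, 176, 400–428.

[11] Freedman, D. (1999). On the Bernstein-von Mises theorem with infinite-dimensional parameters. *Annals of Statistics*, 27, 1119–1140.

[12] Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Annals of Statistics*, 38, 1122–1170.

[13] Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[14] Johnstone, I. M. (2010). High dimensional Bernstein-von Mises: simple examples. *IMS Collections*, 6, 87–98.

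[15] Juditsky, A. and Lambert-Lacroix, S. (2003). Nonparametric confidence set estimation. *Mathematical Methods of Statistics*, 12, 410–428.

[16] Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Annals of Statistics*, 39, 2626–2657.

[17] Leahu, H. (2011). On the Bernstein-von Mises phenomenon in the Gaussian white noise model. *Electronic Journal of Statistics*, 5, 373–404.

[18] Ray, K. (2017). Adaptive Bernstein-von Mises theorems in Gaussian white noise. *Annals of Statistics*, 45, 2511–2536.

[19] Robins, J. and van der Vaart, A. W. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics*, 34, 229–253.

[20] Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

[21] Shang, Z. and Cheng, G. (2014). Nonparametric Bernstein-von Mises phenomenon: a tuning prior perspective. arXiv:1411.3686, version of November 2014. Later revised as *Gaussian approximation of general nonparametric posterior distributions*.

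[22] Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Annals of Statistics*, 43, 1391–1428.

[23] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

---

# Supplement: Proofs

- Section S.1 collects preliminary lemmas.
- Section S.2 proves Theorems 2.1 and 2.2.
- Section S.3 proves a lower bound for loss estimation in both models.
- Section S.4 proves Theorems 2.3 and 2.4.
- Section S.5 proves Theorem 3.1 and Proposition 3.2.

## S.1. Preliminary Lemmas.

We use two elementary facts repeatedly. First, by Chebyshev's inequality, a $(1-\alpha)$-quantile lies within $\min(\alpha,1-\alpha)^{-1/2}$ standard deviations of the mean.

Second, in either model, let $c_n$ and $0\le r_n^-\le r_n^+$ be statistics. Write $f$ for the parameter and $\|\cdot\|$ for the norm of the balls. The *shell probability*
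$$p_n(f)=P_f(r_n^-\le\|f-c_n\|\le r_n^+)\tag{S.1}$$
is upper semicontinuous on the Sobolev space. Indeed, $f\mapsto P_f$ is continuous in total variation and the interval is closed, so Fatou's lemma applies. If $c_n$ is the center, $r_n^+=r_n(\alpha)$ and $r_n^-=r_n(\alpha')$, then matching at $\alpha<\alpha'$ gives $\liminf_np_n(f)\ge\alpha'-\alpha$.

**Lemma S.1.** *Let $\nu$ be the posterior (2.3) of a log-concave prior. Put $w_i=n\operatorname{Var}_\nu(\theta_i)$, $T=\sum d_iw_i$ and $V=\sum d_i^2w_i$. Then $0\le w_i\le1$, and the following hold with $C$ depending only on the levels.*

*(i). For any center, $|r_n(\alpha)-r_n(\alpha')|\le Cn^{-1/2}$.*

*(ii). For the center $\hat\theta$, $|nr_n(\alpha)^2-T|\le C\sqrt V$ and $T\le2nr_n(\alpha)^2+C$.*

*(iii). If $K\in\mathbb N$ and $K^{1-2t}\ge T$, then $V\le2s(K)^2$.*

**Proof.** Let $L_{k,l}=\exp\{n\sum_{k<i\le l}(\theta_iY_i-\theta_i^2/2)\}$ and fix $k$. The probability measures proportional to $L_{0,k}\min(L_{k,l},A)\,d\Pi_n$ converge to $\nu$ in total variation as $l\to\infty$ and then $A\to\infty$.

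Marginals of log-concave measures are log-concave. Hence, under each of these measures, the law of $(\theta_1,\ldots,\theta_k)$ is $e^{-n|x|^2/2}$ times a log-concave measure. For such a law the Brascamp-Lieb inequality [4] states that
$$\operatorname{Var}g\le n^{-1}E|\nabla g|^2 .$$
This passes to $\nu$ for bounded smooth $g$ with bounded gradient. By truncation and smoothing, it then holds for the coordinates, and for the norms and squared norms below restricted to $k$ coordinates.

Let $k\to\infty$ and apply Fatou's lemma to $\operatorname{Var}g=\frac12E\{g(\theta)-g(\theta')\}^2$, where $\theta'$ is an independent copy. We obtain
$$w_i\le1,\qquad \operatorname{Var}_\nu\|\theta-c\|_t\le1/n,\qquad \operatorname{Var}_\nu\big(n\|\theta-\hat\theta\|_t^2\big)\le4V .$$
The middle bound with $t=0$ also shows that $\nu$ has a finite second moment.

Since $E_\nu\, n\|\theta-\hat\theta\|_t^2=T$, Chebyshev's inequality gives (i) and the first claim in (ii). The second claim follows from $V\le T$. For (iii), note that $V\le s(K)^2+d_KT$ and $d_KT\le Kd_K^2\le s(K)^2$. ∎

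The next lemma is the inequality of Carbery and Wright [7, Theorem 8]. Its constant does not depend on the dimension, so it extends to $L^2$ limits.

**Lemma S.2.** *If $Q\ne0$ is a polynomial of degree at most two in independent standard normal variables, or an $L^2$ limit of such polynomials, then for an absolute constant $C$ and all $x>0$,*
$$P(|Q|\le x)\le Cx^{1/2}(EQ^2)^{-1/4}.$$

A Gaussian prior $N(\mu,\Lambda)$ has posterior $N(\mu+W(Y-\mu),W/n)$, where $W=n\Lambda(I+n\Lambda)^{-1}$; see [16, Proposition 3.1]. Thus $0\le W\le I$ and $w_i=W_{ii}$. Under $P_\theta$,
$$\hat\theta-\theta=n^{-1/2}W\epsilon-(I-W)(\theta-\mu).\tag{S.2}$$
Put $R_n(\theta)=nE_\theta\|\hat\theta-\theta\|_t^2$.

**Lemma S.3.** *For a non-random Gaussian prior, let $K\in\mathbb N$ satisfy $K^{1-2t}\ge4T$. There is $v$ with $|v|_q=1$ such that, for all $\theta$ and $\kappa$,*
$$\tfrac12\{R_n(\theta+\kappa v)+R_n(\theta-\kappa v)\}-R_n(\theta)\ge\tfrac14\kappa^2n(2K)^{-2q-2t}.$$

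**Proof.** Since $\sum_{K<i\le2K}d_i\ge K^{1-2t}/2\ge2T$, some $i\in(K,2K]$ has $w_i\le1/2$. Let $v$ be $i^{-q}$ times the $i$th coordinate vector. By (S.2), the left side equals $n\kappa^2\|(I-W)v\|_t^2$. Keeping only the $i$th coordinate bounds this below by $n\kappa^2d_i(1-w_i)^2i^{-2q}$. ∎

Finally, the weights of (2.2) satisfy, for $\theta\in\ell_2(q)$, $0\le x\le2$ and $K\to\infty$,
$$\sum_ii^{-x}u_i^2\theta_i^2=o(K^{-2q-x}).\tag{S.3}$$
This follows by dominated convergence, because $(K/i)^{2q+x}u_i^2\le\min\{1,(i/K)^{4p-2q-x}\}$ and $4p>2q+2$.

## S.2. Proofs in Section 2.1.

**Proof of Theorem 2.1.** *Proof of Part (1).* Put
$$h_n(\theta)=R_n(\theta)^{1/2}-\sqrt n\,r_n(\alpha).$$
By (S.2), $h_n$ is convex and continuous on $\ell_2(q)$. Also, $\sqrt n\|\hat\theta-\theta\|_t$ is a 1-Lipschitz function of $\epsilon$. Its variance is therefore at most one, and its mean lies between $R_n(\theta)^{1/2}-1$ and $R_n(\theta)^{1/2}$. Along any subsequence, the coverage at $\theta$ thus tends to zero if $h_n(\theta)\to\infty$, and to one if $h_n(\theta)\to-\infty$.

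The hypothesis now shows that $\sup_nh_n$ is finite everywhere. A finite, convex, lower semicontinuous function on a Banach space is continuous. Hence, given $\theta_0$, there are $\kappa,C>0$ such that $h_n(\theta)\le C$ for all $n$ whenever $|\theta-\theta_0|_q\le\kappa$.

Let $K=\lceil n^{1/(2q+t+1/2)}\rceil$. On the given subsequence, $nr_n(\alpha)^2=o(K^{1-2t})$, so $T=o(K^{1-2t})$ by Lemma S.1(ii). Suppose that $h_n(\theta_0)$ is bounded below on a further subsequence. There, the left side of Lemma S.3 at $\theta_0$ is
$$O(1+\sqrt n\,r_n(\alpha))=o(K^{1/2-t}).$$
The right side is of order $nK^{-2q-2t}\asymp K^{1/2-t}$, a contradiction. Therefore $h_n(\theta_0)\to-\infty$ on the given subsequence.

*Proof of Part (2).* The case $t=0$ follows from Theorem 2.2(2), proved below. Let $t>0$ and use (2.2) with $K=n^{1/(2q+t+1/2)}$. Both $T$ and $\Gamma=\sum d_iu_iw_i$ are of order $K^{1-2t}$.

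Let $z_\alpha$ be the standard normal $(1-\alpha)$-quantile, and let $B>0$ solve $B^2+2Bz_\alpha=\Gamma$. Then $B\asymp K^{1/2-t}$. Choose $\mu_1=B/(\sqrt n\,u_1)$ and $\mu_i=0$ for $i>1$. With $\beta_i=\sqrt n\,u_i\theta_{0i}$,
$$\sqrt n(\hat\theta_i-\theta_{0i})=w_i\epsilon_i-\beta_i+B\,1\{i=1\}.$$

By (S.3), $\sum d_i\beta_i^2=o(B)$. Moreover $\beta_1\to0$ and $w_1\to1$. Since $d_i\to0$ and $T\to\infty$, we have $V=o(T)=o(B^2)$. Consequently $\sum d_iw_i^2\epsilon_i^2=T-\Gamma+o_P(B)$, and
$$n\|\hat\theta-\theta_0\|_t^2=T-\Gamma+B^2+2B\epsilon_1+o_P(B)=T+2B(\epsilon_1-z_\alpha)+o_P(B).$$
Lemma S.1(ii) gives $nr_n(\alpha)^2=T+o(B)$. Hence the coverage tends to $P(\epsilon_1\le z_\alpha)=1-\alpha$, and the radius has the stated order. ∎

**Proof of Theorem 2.2.** *Proof of Part (1).* Let $\alpha<\alpha'$ be the two levels, and let $K$ be the smallest integer with $K^{1-2t}\ge4(T+1)$. Lemma S.1 gives
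$$n\{r_n(\alpha)^2-r_n(\alpha')^2\}\lesssim s(K).$$

The sets $\{\theta:p_n(\theta)\ge(\alpha'-\alpha)/2\text{ for all }n\ge m\}$, $m\ge1$, are closed and cover $\ell_2(q)$. By Baire's theorem, one of them contains a closed ball of positive radius.

For $\theta$ in that ball and $n\ge m$, apply Lemma S.2 to
$$Q=n\|\hat\theta-\theta\|_t^2-nr_n(\alpha)^2 .$$
Since $|Q|\le Cs(K)$ with probability at least $(\alpha'-\alpha)/2$, we get $(EQ^2)^{1/2}\lesssim s(K)$. Thus $|R_n(\theta)-nr_n(\alpha)^2|\lesssim s(K)$ uniformly on the ball.

Lemma S.3 at the center of the ball now gives $n\lesssim K^{2q+2t}s(K)$. Since $s$ is increasing, a fixed multiple of $K$ is at least $K_n$. Therefore $T+1\gtrsim K_n^{1-2t}\to\infty$, and Lemma S.1(ii) gives the bound at every level.

*Proof of Part (2).* Write $K=K_n$, $w=n/(n+1)$ and $S=\sum_{i\le K}d_i\epsilon_i^2$. Let $x_\alpha$ be the $(1-\alpha)$-quantile of $S$. Then $nr_n(\alpha)^2=wx_\alpha$, and
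$$n\|\hat\theta-\theta_0\|_t^2=w^2S+O_P(n^{-1/2})+n\sum_{i>K}d_i\theta_{0i}^2 .$$
The last term is $o(nK^{-2q-2t})=o(s(K))$.

Since $s(K)\ge K^{1/2-2t}$, we have $K\le n^{2/(4q+1)}+1=o(n^2)$. By Markov's inequality, $x_\alpha\le ES/\alpha\le\sqrt K\,s(K)/\alpha$. Hence $x_\alpha/w-x_\alpha=x_\alpha/n=o(s(K))$.

The coverage event therefore has the form $\{S\le x_\alpha+o_P(s(K))\}$. As $\operatorname{Var}S=2s(K)^2$, Lemma S.2 gives $P(|S-x_\alpha|\le\delta s(K))\lesssim\sqrt\delta$ for every $\delta>0$. This proves matching. The upper bound on the radius follows from $x_\alpha\le ES/\alpha$, and the lower bound from Part (1). ∎

## S.3. A Lower Bound for Loss Estimation.

We treat both models together. The parameter space $\mathcal F$ is either $\ell_2(q)$, with $\|\cdot\|=\|\cdot\|_t$, or $H^q[0,1]$, with the $L^2(\pi)$ norm and $t=0$. Put
$$N=\lceil n^{2/(4q+1)}\rceil,\qquad \varrho_n^2=N^{1-2t}/n,\qquad \gamma_n=N^{1/2-2t}/n .$$
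Note that $\varrho_n/\varrho_n(1/2)\to1$. The following proposition involves no prior.

**Proposition S.4.** *Let $c_n$ and $0\le r_n^-\le r_n^+$ be any statistics, let $\delta_n\to0$, and define*
$$\mathcal A_n=\{r_n^+\le\delta_n\varrho_n,\ (r_n^+)^2-(r_n^-)^2\le\delta_n\gamma_n\}.$$
*For every $f^*\in\mathcal F$ and every neighborhood $O$ of $f^*$ in $\mathcal F$,*
$$\limsup_{n\to\infty}\Big\{\inf_{f\in O}p_n(f)+P_{f^*}(\mathcal A_n)\Big\}\le1 .$$

**Proof.** We construct $M$ mixtures that are nearly indistinguishable but give well separated losses.

*Step 1: the mixtures.* In the sequence model, let $\psi_j$ be the $(N+j)$th coordinate vector, $1\le j\le N$. In regression, let $\psi_j(x)=\sqrt N\psi(Nx-j+1)$, where $\psi\ne0$ is smooth and compactly supported in $(0,1)$. In both cases the $\psi_j$ are orthogonal and
$$\|\psi_j\|^2\asymp N^{-2t},\qquad\Big\|\sum_j\omega_j\psi_j\Big\|_{\mathcal F}\lesssim N^{q+1/2}\quad\text{for all }\omega\in\{-1,1\}^N .$$
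For $H^q$, the last bound follows by differentiation at integer orders and by interpolation between them.

Fix $\kappa\in(0,1)$ and $M\in\mathbb N$. For $k=1,\ldots,M$, define
$$f_{k,\omega}=f^*+b_k\sum_j\omega_j\psi_j,\qquad b_k^2=\frac{k\kappa}{Mn\sqrt N}.$$
Then $\|f_{k,\omega}-f^*\|_{\mathcal F}^2\lesssim\kappa$, so all these points lie in $O$ when $\kappa$ is small. Moreover,
$$\|f_{k,\omega}-f^*\|^2=k\Delta,\qquad \Delta=\frac{\kappa\sum_j\|\psi_j\|^2}{Mn\sqrt N}\asymp\frac{\kappa\gamma_n}{M}.$$
Let $\bar P_k$ be the joint law of a uniform $\omega$ and data drawn under $f_{k,\omega}$, with expectation $\bar E_k$. We write $b=b_k$.

*Step 2: indistinguishability.* We claim that, for large $n$ and every event $\mathcal E$ determined by the data,
$$|\bar P_k(\mathcal E)-P_{f^*}(\mathcal E)|\le C\kappa,\tag{S.4}$$
with $C$ independent of $\kappa$ and $M$. It suffices to bound the second moment of the mixture likelihood ratio under $P_{f^*}$ by $e^{C\kappa^2}$. In the sequence model this moment is
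$$\cosh(nb^2)^N\le\exp(Nn^2b^4/2)\le e^{\kappa^2/2}.$$

In regression, write the one-observation likelihood ratio of $f^*\pm b\psi_j$ against $f^*$ as $1+e_j\pm o_j$. We have $b\|\psi_j\|_\infty\to0$. Since $f^*$ is bounded and $G$ is finite everywhere, each exponential moment of $|Y|$ given $X$ is bounded. Taylor's formula therefore gives
$$E_{f^*}o_j^2\lesssim b^2,\qquad E_{f^*}e_j^2\lesssim b^4\int\psi_j^4\lesssim Nb^4\lesssim b^2 .$$
The functions $e_j\pm o_j$ have mean zero, and their supports are disjoint for different $j$. The second moment thus equals
$$E_{\omega,\omega'}\Big(1+\sum_jh_j\Big)^n,\qquad h_j=E_{f^*}(e_j+\omega_jo_j)(e_j+\omega_j'o_j),$$
where $\omega'$ is an independent copy of $\omega$ and $1+\sum_jh_j\ge0$.

The $h_j$ are independent, have means $O(Nb^4)$, and are bounded by $O(b^2)$. By Hoeffding's lemma and $N\lesssim n$, the second moment is at most
$$\prod_jEe^{nh_j}\le\exp\{C(nN^2b^4+Nn^2b^4)\}\le e^{C'\kappa^2}.$$
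This proves (S.4).

*Step 3: the data reveal little about the signs.* In both models the likelihood factorizes over $j$, so the $\omega_j$ are independent given the data. Let $m_j$ be their conditional means. Fix the other signs, and let $p_\pm$ be the densities of the data for $\omega_j=\pm1$. Then $m_j=(p_+-p_-)/(p_++p_-)$, and
$$\bar E_k(m_j^2\mid\omega_l,\ l\ne j)=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+,p_-)\lesssim nb^2 .$$
Consequently,
$$\bar E_k\sum_jm_j^2\lesssim Nnb^2\le\sqrt N.\tag{S.5}$$

*Step 4: the loss identifies $k$.* Put $z=c_n-f^*$. Then
$$\|f_{k,\omega}-c_n\|^2=\|z\|^2+k\Delta-2\langle z,f_{k,\omega}-f^*\rangle.\tag{S.6}$$
Let $\mathcal S_k$ be the event that $\mathcal A_n$ occurs and $r_n^-\le\|f_{k,\omega}-c_n\|\le r_n^+$. On $\mathcal S_k$, the triangle inequality gives $\|z\|\le\delta_n'\varrho_n$, where $\delta_n'=\delta_n+CN^{-1/4}\to0$.

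Let $a_j=\langle z,\psi_j\rangle$. Bessel's inequality gives $\sum a_j^2\lesssim N^{-2t}\|z\|^2$. By conditional independence and the Cauchy-Schwarz inequality,
$$\bar E_k\Big\{\Big(\sum_j\omega_ja_j\Big)^2\,\Big|\,\text{data}\Big\}\le\Big(1+\sum_jm_j^2\Big)\sum_ja_j^2 .$$
Combining this with (S.5),
$$\bar E_k\big[\langle z,f_{k,\omega}-f^*\rangle^2\,1\{\|z\|\le\delta_n'\varrho_n\}\big]\lesssim b^2\sqrt N\,N^{-2t}(\delta_n'\varrho_n)^2\le(\delta_n'\gamma_n)^2=o(\Delta^2).$$

Define the data events
$$\mathcal H_k=\big\{|(r_n^+)^2-\|z\|^2-k\Delta|<\Delta/2\big\}.$$
On $\mathcal S_k$, the left side of (S.6) is within $\delta_n\gamma_n=o(\Delta)$ of $(r_n^+)^2$. Markov's inequality thus gives $\bar P_k(\mathcal S_k\setminus\mathcal H_k)\to0$ for each $k\le M$.

*Step 5: conclusion.* The events $\mathcal H_1,\ldots,\mathcal H_M$ are disjoint, so for each $n$ some $k$ satisfies $P_{f^*}(\mathcal H_k)\le1/M$. For this $k$, averaging over $\omega$ and using (S.4) twice gives
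$$\inf_{f\in O}p_n(f)\le\bar P_k(\mathcal A_n^c)+\bar P_k(\mathcal S_k)\le P_{f^*}(\mathcal A_n^c)+1/M+2C\kappa+o(1).$$
Let $n\to\infty$, then $M\to\infty$ and $\kappa\to0$. ∎

## S.4. Proofs in Section 2.2.

**Proof of Theorem 2.3.** Keep the notation of Section S.3. Let $c_n$ be the center, $r_n^+=r_n(\alpha)$ and $r_n^-=r_n(\alpha')$. The proof uses only the following two properties, under each $P_{f^*}$.

(a) Radii at any two levels differ by $O_P(n^{-1/2})$.

(b) If $\delta_n\to0$, then $\{(r_n^+)^2-(r_n^-)^2\}\,1\{r_n^+\le\delta_n\varrho_n\}=o_P(\gamma_n)$.

Property (a) is Lemma S.1(i). Since $n^{-1/2}=o(\varrho_n)$, it shows that $\Psi$ does not depend on the level. If $t=0$, it also implies (b) for any center, because $\varrho_n/\sqrt n=\gamma_n$.

If $0<t<1/4$, then on the event in (b), Lemma S.1(ii) gives $T\le2\delta_n^2N^{1-2t}+C$. Hence $T\le K^{1-2t}$ for some non-random integers $K=o(N)$. By Lemma S.1(ii) and (iii),
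$$(r_n^+)^2-(r_n^-)^2\lesssim s(K)/n\asymp K^{1/2-2t}/n=o(\gamma_n).$$
This proves (b), and it is the only place where $t<1/4$ is needed.

Fix $f^*$. By a diagonal argument, there is $\delta_n\to0$ with $\limsup_nP_{f^*}(r_n^+\le\delta_n\varrho_n)\ge\Psi(f^*)$. By (b), we can enlarge $\delta_n$, keeping $\delta_n\to0$, so that $\limsup_nP_{f^*}(\mathcal A_n)\ge\Psi(f^*)$. Proposition S.4 then gives
$$\liminf_{n\to\infty}\inf_{f\in O}p_n(f)\le1-\Psi(f^*)\quad\text{for every neighborhood }O\text{ of }f^*.\tag{S.7}$$

*Proof of Part (1).* For each $m$, the set $\{f:p_n(f)<1/m\text{ for some }n\ge m\}$ is open by upper semicontinuity. It is dense by (S.7), since $\Psi=1$ on a dense set. The intersection of these sets has meagre complement, and $\liminf_np_n(f)=0$ on it.

*Proof of Part (2).* Put $\eta=\alpha'-\alpha$ and
$$F_{j,m}=\{f:p_n(f)\ge\eta-1/j\text{ for all }n\ge m\}.$$
For each $j$ these sets are closed and cover $\mathcal F$. By Baire's theorem, the union $O_j$ of their interiors is open and dense. If $f^*\in\bigcap_jO_j$, then (S.7) gives $\eta-1/j\le1-\Psi(f^*)$ for every $j$. Hence $\Psi(f^*)\le1-\eta$. If matching is uniform on bounded sets, then every $O_j$ equals $\mathcal F$.

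If the balls match at all levels, apply this conclusion to $(\alpha,\alpha')=(1/l,1-1/l)$ for $l=3,4,\ldots$, and take the union of the exceptional sets. ∎

**Proof of Theorem 2.4.** Put $\xi_i=\sqrt n(\theta_{0i}-\mu_i)$ and $J_n=[K^*/2,2K^*]$. Since $t>1/4$, the series
$$Z=\sum_id_i(\epsilon_i^2-1)$$
converges almost surely and in $L^2$. Its distribution function $F$ is continuous.

*Step 1: existence of a zero.* The function $U_n$ is almost surely continuous. To see this, write $u_i^2=1-(1-u_i^2)$. The part that does not involve $K$ converges almost surely. The rest converges absolutely and locally uniformly, because $w_i\le(K/i)^{2p}$ and $2p>1$.

By Riemann approximation, (S.3) and the Cauchy-Schwarz inequality, at either endpoint of $J_n$,
$$EU_n(K)=\sum_id_i(u_i^2\xi_i^2-u_iw_i)=K^{1-2t}\{I_1nK^{-2q-1}-I_2+o(1)\}.$$
This tends to $+\infty$ at the left endpoint and to $-\infty$ at the right one. Similarly, using (S.3) with $x=4t$,
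$$v_n^2:=\sup_{K\in J_n}\sum_id_i^2u_i^2(1+\xi_i^2)\lesssim(K^*)^{1-4t}+n(K^*)^{-2q-4t}\to0.\tag{S.8}$$
Since $\operatorname{Var}U_n(K)\lesssim v_n^2$, we have $U_n(\hat K)=0$ with probability tending to one.

*Step 2: the loss.* For fixed $K$, we have $\sqrt n(\hat\theta_i-\theta_{0i})=\epsilon_i-u_i(\xi_i+\epsilon_i)$. Write $T(K)=\sum d_iw_i$. Expanding the square gives, simultaneously for all $K$,
$$n\|\hat\theta-\theta_0\|_t^2-T(K)=U_n(K)+Z-2D_n(K),\qquad D_n(K)=\sum_id_iu_i(\epsilon_i^2-1+\xi_i\epsilon_i).$$
As in Step 1, $D_n$ may be differentiated term by term. Since $|\partial u_i/\partial K|\le2pu_i/K$, (S.8) gives
$$E\sup_{K\in J_n}|D_n(K)|\le E|D_n(K^*)|+\int_{J_n}E|D_n'(K)|\,dK\lesssim v_n .$$
Therefore, at $K=\hat K$,
$$L_n:=n\|\hat\theta-\theta_0\|_t^2-T(\hat K)=Z+o_P(1).$$

*Step 3: the posterior.* Given the data, $n\|\theta-\hat\theta\|_t^2-T(\hat K)$ has the law of $\sum d_iw_i(\eta_i^2-1)$, with independent standard normal $\eta_i$. This variable is within $\sqrt2\,v_n$ in $L^2$ of a copy of $Z$. Its continuous distribution function $F_n$ therefore converges uniformly to $F$.

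It follows that $F_n(L_n)=F(Z)+o_P(1)$ is asymptotically uniform on $[0,1]$. The coverage event contains $\{F_n(L_n)<1-\alpha\}$ and is contained in $\{F_n(L_n)\le1-\alpha\}$, which proves matching. Finally, $nr_n(\alpha)^2=T(\hat K)+O(1)\asymp(K^*)^{1-2t}$. ∎

## S.5. Proofs in Section 3.

**Proof of Theorem 3.1.** Proposition S.4 covers the regression model, and here $t=0$. By the proof of Theorem 2.3, it suffices to verify property (a).

We use the Brascamp-Lieb inequality in the following form [4, 10]. Suppose that $\nu$ has a log-concave density with respect to a Gaussian measure $Q$ with reproducing kernel norm $\|\cdot\|_Q$. If $|F(f+g)-F(f)|\le L\|g\|_Q$ for all $f$ and all $g$ in the reproducing kernel space, then $\operatorname{Var}_\nu F\le L^2$.

Let $\mathcal K=\{\|f\|_\infty\le A\}$, with $A$ from Assumption A2 and $A=\infty$ if $\inf G''>0$. Put $c_0=\inf_{|x|\le A}G''(x)>0$. The measure
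$$dQ\propto\exp\Big\{-\frac{c_0}2\sum_if(X_i)^2\Big\}d\Pi_n$$
is Gaussian, with $\|g\|_Q^2=\|g\|_{\mathbb H_n}^2+c_0\sum_ig(X_i)^2$. By Assumption A1, $\|g\|_Q^2\gtrsim n\|g\|^2$ for all $g\in\mathbb H_n$, with probability tending to one.

The set $\mathcal K$ is convex, and $G(x)-c_0x^2/2$ is convex for $|x|\le A$. Hence the posterior conditioned on $\mathcal K$ has a log-concave density with respect to $Q$. Under that conditional law, $\|f-c_n\|$ has variance $O_P(1/n)$.

By Assumption A2, the conditioning changes the posterior by $o_P(1)$ in total variation. Chebyshev's inequality now places every fixed posterior quantile of $\|f-c_n\|$ within $O_P(n^{-1/2})$ of the conditional mean. This is property (a). ∎

**Proof of Proposition 3.2.** Let $N=\lceil n^{2/(4q+1)}\rceil$. Take an $N$-dimensional space of splines with equally spaced knots and fixed order $l>\max(q,1)$. Let $\varphi_1,\ldots,\varphi_N$ be an $L^2(\pi)$-orthonormal basis, and give the coefficients independent $N(0,1)$ priors.

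We use two standard properties of these spaces [20]. Their elements satisfy $\|g\|_\infty^2\lesssim N\|g\|^2$, so that $\sum_j\varphi_j^2\lesssim N$. Also, the $L^2$ approximation error of $f\in H^r$ is $O(N^{-r}\|f\|_{H^r})$ for $0<r\le l$.

Write $f_0=\sum\theta_j\varphi_j+e$, with $e$ orthogonal to the spline space. Since $H^l$ is dense in $H^q$, we have $\|e\|=o(N^{-q})$, and hence $n\|e\|^2=o(\sqrt N)$.

Let $\Phi=(\varphi_j(X_i))$. By the matrix Chernoff inequality [23], the eigenvalues of $\Phi^T\Phi/n$ lie in $[1/2,2]$ with probability at least $1-2Ne^{-cn/N}$, which tends to one. This gives Assumption A1, and Assumption A2 holds because $G''=1$.

On this event, the posterior covariance $\Sigma=(\Phi^T\Phi+I)^{-1}$ has eigenvalues $\sigma_j\asymp1/n$. With $\mathbf e=(e(X_i))_{i\le n}$, the posterior mean of the coefficients satisfies
$$\hat\theta-\theta=\Sigma\Phi^T\epsilon+\beta,\qquad \beta=\Sigma\Phi^T\mathbf e-\Sigma\theta .$$
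Since $\Sigma\Phi^T\Phi\Sigma=\Sigma-\Sigma^2$, we have $n|\beta|^2\lesssim|\mathbf e|^2+1/n=o_P(\sqrt N)$. Given the design, the cross term $2n\langle\beta,\Sigma\Phi^T\epsilon\rangle$ has variance $O(n|\beta|^2)$. Therefore
$$n\|\hat f-f_0\|^2=\sum_jn\sigma_j(1-\sigma_j)Z_j^2+o_P(\sqrt N)=\sum_jn\sigma_jZ_j^2+o_P(\sqrt N),$$
where the $Z_j$ are independent standard normal variables given the design.

Given the design, the last sum has exactly the posterior law of $n\|f-\hat f\|^2$. Its mean is of order $N$ and its standard deviation is of order $\sqrt N$. Lemma S.2, applied conditionally on the design, shows that the remainder does not affect the limiting coverage. Thus the balls match at all levels, and $r_n(\alpha)^2\asymp N/n$ with probability tending to one. ∎
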